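\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}

\title{Sharp growth of the $L^p$ energy for the one dimensional wave equation with damped Wentzell boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-dimensional wave equation with a positive $H^3$ coefficient and damped Wentzell boundary conditions. Without in-domain damping, the usual energy of every finite-energy solution decreases to zero. We show that the $L^p$ energy, $p\ne2$, can nevertheless be unbounded, unless an explicit constant $\kappa$ vanishes. When $\kappa\neq0$, which is always the case for a constant coefficient, its largest amplification at time $t$ is of exact order $t^{|p-2|/4}$. The largest amplification of its mean over $(0,T)$ is then of exact order $T^{(2-p)/4}$ for $1\le p\le2$, $(\log T)^{(p-2)/2}$ for $2\le p\le4$, and $T^{(p-4)/4}$ for $4<p<\infty$. The logarithm comes from Besicovitch sets. We also find the H\"older regularity of the data that prevents growth for $p>2$, and the size of the overshoot under a weak in-domain damping.
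\end{abstract}

\tableofcontents

\section{Introduction}

A cable or a shaft carrying a rigid body at each end is described by the wave equation with Wentzell (or dynamic) boundary conditions. Overhead cranes and drill strings are typical examples, see \cite{CM,CNR} and the references therein. Stability is usually measured by the energy, that is, by the $L^2$ norm of the velocity and of the strain. The energy does not detect a large stress concentrated on a short piece of the cable, and this is one reason for working in $L^p$.

For a constant coefficient and Dirichlet conditions, the $L^p$ theory rests on the fact that the $L^p$ norm of the Riemann invariants does not increase, whatever the non-negative damping, see \cite{Haraux09,CN}. For Wentzell conditions, exponential decay of the energy was proved in \cite{CNR} when the damping acts everywhere. Dahmani, Chitour, Nguyen and Roman \cite{DCNR} extended this to a localized damping. For a constant coefficient they also obtained exponential decay in $L^p$, $2<p<\infty$, and they pointed out that no monotonicity of the $L^p$ energy is known in this setting.

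If the in-domain damping is removed, the boundary dampers still drive the energy to zero, although not exponentially, see \cite{MRC,CM} for such models. We ask whether they keep the $L^p$ energy \emph{bounded}, at least on average in time. We have not found this question in the literature. The $L^p$ spectral theory of hyperbolic systems \cite{NRL} concerns exponential rates and does not decide it. The polynomial bounds of \cite{RV} on $L^p$ spaces need positivity, asymptotic analyticity, or smoother data.

We work with the system of \cite{DCNR}, with a parameter $\eps\in[0,1]$ in front of the in-domain damping:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_{tt}-(a(x)u_x)_x=-\eps q(x)u_t & \text{in }\R_+\times(0,1),\\[3pt]
u_t(t,1)=\eta_1(t),\quad u_t(t,0)=\zeta_1(t) & \text{for }t\ge0,\\[3pt]
\dot\eta_1=-\alpha_1\eta_1-\alpha_2\eta_2-\beta_1u_x(t,1),\quad \dot\eta_2=\eta_1 & \text{for }t\ge0,\\[3pt]
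\dot\zeta_1=-\gamma_1\zeta_1+\mu_1u_x(t,0) & \text{for }t\ge0.
\end{array}\right.
\end{equation}
The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $a\in H^3(0,1)$ and $\min a>0$.
\item[(A2)] $q\in L^\infty(0,1)$, $q\ge0$, and $\int_0^1q>0$.
\item[(A3)] $\alpha_1,\alpha_2,\beta_1,\gamma_1,\mu_1>0$.
\end{enumerate}
The answer depends on the number
\begin{equation}\label{kappa}
\kappa=\frac{\beta_1+a'(1)/8}{\sqrt{a(1)}}+\frac{\mu_1-a'(0)/8}{\sqrt{a(0)}}+\frac1{32}\int_0^1\frac{a'(x)^2}{a(x)^{3/2}}\,dx .
\end{equation}
It is negative for every $p\ne2$ if $\kappa\ne0$, and positive for every $p$ if $\kappa=0$. Both cases occur. For $a\equiv1$ one has $\kappa=\beta_1+\mu_1>0$. For $a(x)=1+3x$ one has $\kappa=\beta_1/2+\mu_1-3/32$, which vanishes when $\beta_1=\mu_1=1/16$.

The results are stated in Section \ref{s:main}. In Section \ref{s:red} we reduce \eqref{sys} to an explicit Fourier multiplier on the circle. Section \ref{s:fixed} contains the estimates at a fixed time, Section \ref{s:mean} those for time averages, and Section \ref{s:weak} the case of a weak in-domain damping.

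\section{Statement of the main results}\label{s:main}

The state of \eqref{sys} is $U=(z,v,\eta_1,\eta_2,\zeta_1)$, where $z=u_x$ and $v=u_t$. For $1\le p\le\infty$, set
\[
X_p=L^p(0,1)^2\times\C^3,\qquad \|U\|_p=\|z\|_{L^p}+\|v\|_{L^p}+|\eta_1|+|\eta_2|+|\zeta_1|.
\]
For $p<\infty$, the $L^p$ energy of \cite{DCNR} is
\[
E_p(t)=\frac1p\int_0^1\big(|u_t|^p+a|u_x|^p\big)dx+\frac{a(1)}{p\beta_1}\big(|\eta_1|^p+\alpha_2|\eta_2|^p\big)+\frac{a(0)}{p\mu_1}|\zeta_1|^p ,
\]
and it is comparable to $\|U(t)\|_p^p$. System \eqref{sys} defines a contraction semigroup $S_\eps(t)$ on $X_2$ equipped with the energy norm \cite[Section 3.2]{DCNR}. We shall see that $S_\eps(t)$ restricts ($p>2$) or extends ($p<2$) to a bounded operator on $X_p$. This defines the solutions with data in $X_p$. Since the coefficients are real, the statements below also hold for real data.

We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on the coefficients in (A1)--(A3) and on the exponents, but not on time, on $\eps$, or on the data. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Set
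\[
\theta_p=\frac14\Big|1-\frac2p\Big| .
\]
The first three results concern boundary damping alone.

\begin{theorem}\label{th:fixed}
Assume (A1)--(A3) and $\eps=0$, and let $1\le p\le\infty$.
\begin{enumerate}
\item If $\kappa\ne0$, then $\|S_0(t)\|_{\cL(X_p)}\asymp t^{\theta_p}$ for $t\ge1$. Thus, for $p<\infty$, the supremum of $E_p(t)/E_p(0)$ over all solutions is of order $t^{|p-2|/4}$.
\item If $\kappa=0$, then $\|S_0(t)\|_{\cL(X_p)}\asymp1$. If moreover $p<\infty$, then $E_p(t)\to0$ for all data in $X_p$.
\end{enumerate}
\end{theorem}

One could hope that the large values of $E_p$ are too short-lived to affect its mean. This is not so, and a second critical exponent $p=4$ appears. Define
\[
\Lambda_p(T)=\begin{cases}T^{(2-p)/4}&\text{if }1\le p\le2,\\ (\log T)^{(p-2)/2}&\text{if }2\le p\le4,\\ T^{(p-4)/4}&\text{if }4<p<\infty.\end{cases}
\]
For $0\le\alpha\le1$, let $Y_\alpha$ be the Banach space of states with $z,v\in C^{0,\alpha}([0,1])$ (continuous if $\alpha=0$), $v(1)=\eta_1$ and $v(0)=\zeta_1$.

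\begin{theorem}\label{th:mean}
Assume (A1)--(A3), $\eps=0$ and $\kappa\ne0$, and let $1\le p<\infty$. Then
\[
\sup_{E_p(0)=1}\ \frac1T\int_0^TE_p(t)\,dt\asymp\Lambda_p(T)\qquad\text{for }T\ge2 .
\]
If $p\ne2$, then $\limsup_{T\to\infty}\frac1T\int_0^TE_p=\infty$ for a residual set of data in $X_p$. If $p>2$, this also holds for a residual set of data in $Y_0$, although $E_2(t)$ decreases to zero for these data.
\end{theorem}

Next we determine how much regularity removes the growth.

\begin{theorem}\label{th:holder}
Assume (A1)--(A3), $\eps=0$ and $\kappa\ne0$. For $2\le p\le\infty$ and $0\le\alpha\le1$,
\[
\|S_0(t)\|_{\cL(Y_\alpha,X_p)}\asymp t^{\theta_p-\alpha/2}\qquad\text{for }t\ge1 .
\]
In particular, all solutions with data in $Y_\alpha$ are bounded in $X_p$ if and only if $\alpha\ge\frac12-\frac1p$.
\end{theorem}

Finally we restore the in-domain damping.

\begin{theorem}\label{th:weak}
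Assume (A1)--(A3). There is $\nu>0$ such that, for $1\le p\le\infty$, $0\le\eps\le1$ and $t\ge0$,
\begin{equation}\label{upper}
\|S_\eps(t)\|_{\cL(X_p)}\lesssim(1+\kappa^2t)^{\theta_p}e^{-\nu\eps t}.
\end{equation}
If $\kappa\ne0$ and $0<\eps\le1/2$, then
\[
\sup_{t\ge0}\|S_\eps(t)\|_{\cL(X_p)}\asymp\eps^{-\theta_p}\qquad\text{and, for }p<\infty,\qquad
\sup_{E_p(0)=1}\int_0^\infty E_p(t)\,dt\asymp\frac{\Lambda_p(1/\eps)}{\eps}.
\]
\end{theorem}

The point of Theorem \ref{th:weak} is the dependence on $\eps$. For $\kappa\neq0$, the constant $M$ in an estimate $E_p(t)\le Me^{-ct}E_p(0)$, such as that of \cite[Theorem 2.2]{DCNR}, is at least of order $\eps^{-|p-2|/4}$. This order is attained with $c\asymp\eps$. Hence, for $p\ne2$, no functional that is equivalent to $E_p$ uniformly in $\eps$ can be non-increasing along all solutions, in contrast with the Dirichlet case.

Let us describe the mechanism. For $\eps=0$ and after a normalization, the high eigenvalues are close to $ik+i\kappa/(\pi k)-\sigma/k^2$ with $\sigma>0$. At time $t$, a wave packet of frequency $k$ has been delayed by $\kappa t/(\pi k^2)$ and damped by the factor $e^{-\sigma t/k^2}$. Packets with $k\asymp\sqrt t$ therefore survive long enough to overtake each other. They can focus at one point for a short time, which gives the powers of $t$. They can also stay crowded in a set of measure about $1/\log t$ for a long time, which gives the logarithm.

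Several of the tools are borrowed. The reduction in Section \ref{s:red} is an $L^p$ version of the Riesz basis method, see e.g.\ \cite{Guo}. The competition between dispersion and dissipation parallels the $L^p$ theory of difference schemes \cite{BTW}, and the exponent $\theta_p$ is known from the inverse generator problem \cite{GZT}. The use of Besicovitch sets against Fourier multipliers is due to Fefferman \cite{F71}, and our family of lines is a variant of the one in \cite{Keich}. For frequencies in one octave, the averaged upper bound is a theorem of Rogers and Seeger \cite{RS} when $p>4$. When $p=4$ it is of the type found by C\'ordoba \cite{Cordoba}, and we prove it by the bilinear method of \cite{TVV,RS}. For $p=4$, about $\log T$ octaves contribute, and they have to be summed without further loss.

\section{Reduction to a Fourier multiplier}\label{s:red}

We first introduce the Riemann invariants, then compute the high eigenvalues, and finally compare $S_\eps(t)$ with a multiplier.

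\subsection{The generator and the Riemann invariants}

The generator of $S_\eps$ is
\[
\cA_\eps U=\big(v',\ (az)'-\eps qv,\ -\alpha_1\eta_1-\alpha_2\eta_2-\beta_1z(1),\ \eta_1,\ -\gamma_1\zeta_1+\mu_1z(0)\big)
\]
on $\cD=\{U: z,v\in H^1,\ v(1)=\eta_1,\ v(0)=\zeta_1\}$. The norm $\|U\|_\cD=\|U\|_2+\|(z',v')\|_{L^2}$ is equivalent to the graph norm uniformly in $\eps$, and it controls $\|U\|_\infty$. For the inner product $\langle\cdot,\cdot\rangle$ associated with $2E_2$,
\begin{equation}\label{diss}
-\Re\langle\cA_\eps U,U\rangle=\eps\int_0^1q|v|^2dx+\frac{a(1)\alpha_1}{\beta_1}|\eta_1|^2+\frac{a(0)\gamma_1}{\mu_1}|\zeta_1|^2 .
\end{equation}
If $\cA_\eps U=i\omega U$ with $\omega\in\R$, then $\eta_1=\zeta_1=0$, so $v(0)=z(0)=0$. Uniqueness for ODEs gives $z=v=0$, and then $\eta_2=0$. A contraction semigroup whose generator has compact resolvent and no imaginary eigenvalue is strongly stable. Hence
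\begin{equation}\label{strong}
\|S_\eps(t)U\|_2\to0\quad\text{as }t\to\infty,\qquad\text{for }U\in X_2,\ 0\le\eps\le1 .
\end{equation}

Let $JU=(z,-v,-\eta_1,\eta_2,-\zeta_1)$. The terms of $\cA_\eps$ containing $q,\alpha_1,\gamma_1$ form a bounded self-adjoint operator commuting with $J$. The rest is a skew-symmetric generator anticommuting with $J$, and is therefore skew-adjoint. Thus
\begin{equation}\label{dual}
S_\eps(t)^*=JS_\eps(t)J,\qquad\text{whence}\qquad \|S_\eps(t)\|_{\cL(X_p)}\asymp\|S_\eps(t)\|_{\cL(X_{p'})},\quad \frac1p+\frac1{p'}=1 .
\end{equation}

Replacing $t$ by $ct$ multiplies $a,\alpha_2,\beta_1,\mu_1$ by $c^2$ and $q,\alpha_1,\gamma_1,\kappa$ by $c$. We may therefore assume that $\int_0^1a^{-1/2}=\pi$. We use the variable $y=\int_0^xa^{-1/2}\in[0,\pi]$, and set
\[
b=\frac{a_x}{4\sqrt a}\in H^2(0,\pi),\quad g=\frac q2,\quad \bar g=\frac1\pi\int_0^\pi g\,dy,\quad \mu=\frac{\mu_1}{\sqrt{a(0)}},\quad\beta=\frac{\beta_1}{\sqrt{a(1)}} .
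\]
Then \eqref{kappa} reads
\begin{equation}\label{kappa2}
\kappa=\mu+\beta+\frac12\Big(b(\pi)-b(0)+\int_0^\pi b^2dy\Big).
\end{equation}
We also set $\kappa_0=\kappa/\pi$ and $\sigma=(\mu\gamma_1+\beta\alpha_1)/\pi>0$.

The Riemann invariants $\rho_\pm=a^{3/4}z\pm a^{1/4}v$ define one function $F$ on $\T=\R/2\pi\mathbb Z$ by $F(\pm y)=\rho_\pm(y)$ for $0<y<\pi$. We write $U=(F,\mathbf c)$ with $\mathbf c=(\eta_1,\eta_2,\zeta_1)$. This identifies $X_p$ with $L^p(\T)\times\C^3$, and
\[
\langle(F,0),(\tilde F,\tilde{\mathbf c})\rangle=\frac12\int_\T F\,\overline{\tilde F}\,dy .
\]
If $F$ is Lipschitz on $\T$, then $(F,0)\in\cD$. Finally, let
\[
w_\eps(y)=\exp\Big(\eps\int_0^y\big(g(|s|)-\bar g\big)ds\Big),\qquad|y|\le\pi .
\]
Both $w_\eps$ and $1/w_\eps$ are Lipschitz on $\T$, uniformly in $\eps$.

\subsection{Spectral analysis}

\begin{lemma}\label{l:spec}
There are functions $\tau_k\ge0$ on $[0,\pi]$, independent of $\eps$, with
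\begin{equation}\label{tails}
\lim_{N\to\infty}\ \sup_y\sum_{|k|>N}\tau_k(y)^2=0,
\end{equation}
and with the following property. For all large $|k|$, uniformly in $\eps\in[0,1]$, the operator $\cA_\eps$ has an eigenvalue $\lambda_k$ with an eigenvector $\Phi_k=(F_k,\mathbf c_k)$ such that
\begin{gather}
|F_k(y)-w_\eps(y)e^{iky}|+|\mathbf c_k|\lesssim\tau_k(|y|),\label{evec}\\
|\lambda_k-\lambda_k^0|\lesssim(\eps+k^{-2})\tau_k(\pi),\qquad\text{where }\ \lambda_k^0=ik-\eps\bar g+\frac{i\kappa_0}k-\frac\sigma{k^2}.\label{eval}
\end{gather}
\end{lemma}

\begin{proof}
For a real $f\in L^2(0,\pi)$, let $I_k(y)=\int_0^yf(s)e^{2iks}ds$ and $[f]_k(y)=|I_k(y)|+|I_k(\pi)|+\|I_k\|_{L^2}$. An integration by parts gives
\begin{equation}\label{ibp}
\Big|\int_0^yf\psi\,e^{\pm2iks}ds\Big|\lesssim[f]_k(y)\,\|\psi\|_{W^{1,\infty}} .
\end{equation}
In this proof primes denote derivatives in $y$. Set $\tau_k=[b]_k+[g]_k+[b^3-b'']_k+1/|k|$, and note that $\tau_k(\pi)\le2\tau_k(y)$. The set $\{f\mathbf 1_{(0,y)}:0\le y\le\pi\}$ is compact in $L^2$, so Bessel's inequality gives \eqref{tails}.

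For large $|\lambda|$, the equation $\cA_\eps U=\lambda U$ is equivalent to
\begin{equation}\label{ode}
\rho_\pm'=\pm(\lambda+\eps g)\rho_\pm-(b\pm\eps g)\rho_\mp,\qquad\rho_-(0)=r_0\rho_+(0),\qquad\rho_+(\pi)=r_1\rho_-(\pi),
\end{equation}
together with $\mathbf c=(v(1),v(1)/\lambda,v(0))$. Here
\[
r_j=\frac{1-h_j}{1+h_j},\qquad h_0=\frac\mu{\lambda+\gamma_1},\qquad h_1=\frac\beta{\lambda+\alpha_1+\alpha_2/\lambda}.
\]

\emph{Step 1: existence.} Let $\lambda=ik+\delta$ with $|\delta+\eps\bar g|\le1/2$. Solve the differential system with $\rho_+(0)=1$ and $\rho_-(0)=r_0$. The functions $\phi_\pm=e^{\mp iky}\rho_\pm$ satisfy
\[
\phi_\pm'=\pm(\delta+\eps g)\phi_\pm-(b\pm\eps g)e^{\mp2iky}\phi_\mp ,
\]
so they are bounded in $W^{1,\infty}$. By Duhamel's formula and \eqref{ibp},
\begin{equation}\label{phi}
\phi_\pm(y)=\exp\Big(\pm\delta y\pm\eps\int_0^yg\Big)\big(1+O(\tau_k(y))\big).
\end{equation}
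The condition at $\pi$ is the vanishing of the holomorphic function
\[
\delta\mapsto\phi_+(\pi)-r_1\phi_-(\pi)=2\sinh\big(\pi(\delta+\eps\bar g)\big)+O(\tau_k(\pi)).
\]
By Rouch\'e's theorem it has a zero for large $|k|$, and this zero satisfies $\delta+\eps\bar g=O(\tau_k(\pi))$. This defines $\lambda=\lambda_k$ and $\Phi_k$. Since $r_j=1+O(1/|k|)$, we have $\mathbf c_k=O(1/|k|)$, and \eqref{evec} follows from \eqref{phi}.

\emph{Step 2: the expansion.} Put $e_k=(\eps+k^{-2})\tau_k(\pi)$, so that $e_k\ge\eps|k|^{-1}+|k|^{-3}$. Let
\[
n_\pm=\pm\frac b{2\lambda}+\frac{b'}{4\lambda^2},\qquad\tilde\rho_\pm=\rho_\pm-n_\pm\rho_\mp .
\]
Since $\pm2\lambda n_\pm-n_\pm'-b+bn_\pm^2=(b^3-b'')/(4\lambda^2)+O(|k|^{-3})$, we get from \eqref{ode}
\[
\tilde\rho_\pm'=\big(\pm(\lambda+\eps g)+bn_\pm\big)\tilde\rho_\pm+\Big(\frac{b^3-b''}{4\lambda^2}\mp\eps g\Big)\rho_\mp+O(e_k).
\]
As $\tilde\rho_\pm(0)=1+O(1/|k|)$, Duhamel's formula and \eqref{ibp} give
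\[
\tilde\rho_\pm(\pi)=\tilde\rho_\pm(0)\exp\Big(\pm\pi(\lambda+\eps\bar g)+\int_0^\pi bn_\pm\Big)\big(1+O(e_k)\big).
\]
We divide these two identities and use the boundary conditions:
\[
\exp\Big(2\pi(\delta+\eps\bar g)+\frac1\lambda\int_0^\pi b^2\Big)=\frac{r_1-n_+(\pi)}{1-r_1n_-(\pi)}\cdot\frac{r_0-n_-(0)}{1-r_0n_+(0)}\,\big(1+O(e_k)\big).
\]
We have $n_+-n_-=b/\lambda$ and $n_++n_-=O(k^{-2})$. Up to $O(|k|^{-3})$, the logarithms of the two fractions are therefore $-2h_1-b(\pi)/\lambda$ and $-2h_0+b(0)/\lambda$. Moreover $h_0+h_1=(\mu+\beta)/\lambda-\pi\sigma/\lambda^2+O(|k|^{-3})$. The exponent on the left is small by Step 1, so we may take logarithms. With \eqref{kappa2} we obtain
\[
\delta+\eps\bar g=-\frac{\kappa_0}\lambda+\frac\sigma{\lambda^2}+O(e_k).
\]
In particular $\delta=O(\eps+1/|k|)$. Hence $1/\lambda=1/(ik)+O(e_k)$, and \eqref{eval} follows.
\end{proof}

\subsection{Comparison with a multiplier}

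Let $G(t)$ be the Fourier multiplier on $\T$ with symbol
\[
m_t(\xi)=\exp\Big(\frac{i\kappa_0t}\xi-\frac{\sigma t}{\xi^2}\Big),\qquad m_t(0)=0 .
\]
Let $L^p_N$ be the space of $f\in L^p(\T)$ with $\hat f(k)=0$ for $|k|\le N$, and set $\Psi_\eps f=\sum_{|k|>N}\hat f(k)\Phi_k$.

\begin{proposition}\label{p:red}
There are $N$ and $\nu\in(0,\bar g)$ such that the following holds for $0\le\eps\le1$ and $2\le p\le\infty$.
\begin{enumerate}
\item[(i)] $\|\Psi_\eps f\|_p\asymp\|f\|_p$ for $f\in L^p_N$.
\item[(ii)] $X_p=\Psi_\eps L^p_N\oplus Z_\eps$, where $Z_\eps\subset\cD$ is finite dimensional and independent of $p$. The decomposition $U=\Psi_\eps f+U^\flat$ satisfies $\|f\|_p\lesssim\|U\|_p$ and $\|U^\flat\|_\cD\lesssim\|U\|_2$.
\item[(iii)] With $U$ and $f$ as in (ii), for all $t\ge0$,
\begin{equation}\label{red}
\Big\|S_\eps(t)U-\big(e^{-\eps\bar gt}\,w_\eps\,(G(t)f)(\cdot+t),\,0\big)\Big\|_\infty\lesssim e^{-\nu\eps t}\|U\|_2 .
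\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For $f\in L^2(\T)$ let $Rf=\sum_{|k|>N}\hat f(k)\big(\Phi_k-(w_\eps e^{iky},0)\big)$. By \eqref{tails}, \eqref{evec} and the Cauchy--Schwarz inequality, $\|R\|_{\cL(L^2,X_\infty)}\to0$ as $N\to\infty$, uniformly in $\eps$.

Fix a linear map $\Xi:\C^3\to\cD$ such that $\Xi\mathbf c$ has boundary components $\mathbf c$. The map $(f,\mathbf c)\mapsto(w_\eps f,0)+\Xi\mathbf c$ is an isomorphism from $L^p(\T)\times\C^3$ onto $X_p$, with bounds independent of $\eps$ and $p$. For large $N$ and $p\ge2$, the same is true of
\[
(f,\mathbf c)\mapsto(w_\eps f,0)+Rf+\Xi\mathbf c .
\]
This map sends $(f,0)$ to $\Psi_\eps f$ when $f\in L^p_N$. We obtain (i) and (ii), with $Z_\eps$ spanned by the range of $\Xi$ and the states $(w_\eps e^{iky},0)$, $|k|\le N$.

By \eqref{eval}, if $N$ is large and $\nu$ is small, then
\begin{equation}\label{real}
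\max(\Re\lambda_k,\Re\lambda_k^0)\le-2\nu(\eps+k^{-2})\qquad\text{for }|k|>N .
\end{equation}
Consequently
\[
|e^{t\lambda_k}-e^{t\lambda_k^0}|\lesssim t(\eps+k^{-2})\,\tau_k(\pi)\,e^{-2\nu t(\eps+k^{-2})}\lesssim\tau_k(\pi)e^{-\nu\eps t}.
\]
Now $S_\eps(t)\Psi_\eps f=(w_\eps f_t,0)+Rf_t$ with $\hat f_t(k)=e^{t\lambda_k}\hat f(k)$. The Cauchy--Schwarz inequality thus gives \eqref{red} for $U=\Psi_\eps f$.

To treat $U^\flat$ it suffices to show, after decreasing $\nu$, that
\begin{equation}\label{L2}
\|S_\eps(t)\|_{\cL(X_2)}\lesssim e^{-\nu\eps t}.
\end{equation}
Indeed, the same bound then holds in $\cD$, and $\cD$ embeds in $X_\infty$. For $\eps=0$, \eqref{L2} is contractivity. For $\eps=1$, the norm of $S_1(t)$ tends to zero on $\Psi_1L^2_N$ by \eqref{real}, and on $Z_1$ by \eqref{strong}. So $S_1(T_0)$ has norm at most $1/2$, in the energy norm, for some $T_0$. For $0<\eps<1$ we use a standard comparison argument, in the spirit of \cite{Haraux89}. With $BU=(0,qv,0,0,0)$,
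\[
S_\eps(T_0)U=S_1(T_0)U+(1-\eps)\int_0^{T_0}S_1(T_0-t)BS_\eps(t)U\,dt .
\]
If $U$ and $S_\eps(T_0)U$ have energy norms $1$ and $r$, this and \eqref{diss} give $r\le\frac12+C\sqrt{(1-r^2)/\eps}$. Hence either $r\le3/4$ or $1-r^2\ge\eps/(16C^2)$. In both cases $r\le1-c\eps$, and \eqref{L2} follows.
\end{proof}

\section{Analysis at a fixed time - Proof of Theorems \ref{th:fixed} and \ref{th:holder}}\label{s:fixed}

The upper bounds are proved in the first subsection, and the lower bounds in the second.

\subsection{Upper bounds}

We use the Carlson--Beurling inequality $\|\check\chi\|_{L^1(\R)}^2\lesssim\|\chi\|_{L^2}\|\chi'\|_{L^2}$, see \cite{BTW}. If $\chi\in C^1_c(\R)$ has a support of measure $\lesssim h$, it gives
\begin{equation}\label{CB}
|\chi|\le A\ \text{ and }\ h|\chi'|\le AB\qquad\Longrightarrow\qquad\|\check\chi\|_{L^1}\lesssim AB^{1/2}.
\end{equation}

\begin{lemma}\label{l:measure}
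For $t>0$, $m_t$ is the Fourier transform of a measure on $\R$ of total variation $\lesssim(1+\kappa^2t)^{1/4}$. Moreover, \eqref{upper} holds.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and let $K_*=|\kappa|t+\sqrt t$. For $K\in2^{\mathbb Z}K_*$ set $\chi_K=\chi(\cdot/K)-\chi(2\cdot/K)$. Then
\[
m_t=1-\chi(\cdot/K_*)+\sum_{K\le K_*}\chi_Km_t+\sum_{K>K_*}\chi_K(m_t-1).
\]
Apply \eqref{CB} with $h=K$. In the first sum we can take $A\lesssim e^{-ct/K^2}$ and $B\lesssim K_*/K$. In the second we can take $A\lesssim K_*/K$ and $B\lesssim1$. The total variation is thus bounded by a constant times
\[
1+\sum_K(K_*/K)^{1/2}e^{-ct/K^2}\lesssim(K_*/\sqrt t)^{1/2}\lesssim(1+\kappa^2t)^{1/4}.
\]
The operator $G(t)$ is the convolution with this measure, and it is a contraction on $L^2(\T)$. By interpolation, $\|G(t)\|_{\cL(L^p)}\lesssim(1+\kappa^2t)^{\theta_p}$. Now \eqref{upper} follows from Proposition \ref{p:red} for $p\ge2$, and from \eqref{dual} for $p<2$.
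\end{proof}

The case $p=2$ of the next lemma is the familiar $1/t$ energy decay of strong solutions of such hybrid systems. We include a proof.

\begin{lemma}\label{l:smooth}
For $2\le p\le\infty$, $t\ge1$ and $U\in\cD$, one has $\|S_0(t)U\|_p\lesssim t^{\theta_p-1/2}\|U\|_\cD$.
\end{lemma}

\begin{proof}
The space $\Psi_0L^2_N$ is closed and invariant. The semigroup induced on the finite dimensional quotient $X_2/\Psi_0L^2_N$ tends to zero by \eqref{strong}, hence exponentially. So if we write $S_0(t)U=\Psi_0f+U^\flat$, then $\|U^\flat\|_\cD\lesssim e^{-ct}\|U\|_2$, and therefore $\|\Psi_0f\|_\cD\lesssim\|U\|_\cD$. Since $\Psi_0$ intertwines $S_0$ with a diagonal semigroup, this yields $\sum|\lambda_k\hat f(k)|^2\lesssim\|U\|_\cD^2$. By \eqref{real},
\[
\|S_0(2t)U\|_2\lesssim\Big(\sup_{k\ne0}|k|^{-1}e^{-2\nu t/k^2}+e^{-ct}\Big)\|U\|_\cD\lesssim t^{-1/2}\|U\|_\cD .
\]
As $S_0$ is bounded on $\cD$, the Gagliardo--Nirenberg inequality $\|U\|_p\lesssim\|U\|_2^{1/2+1/p}\|U\|_\cD^{1/2-1/p}$ gives the result.
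\end{proof}

\subsection{Lower bounds and conclusion}

\begin{lemma}\label{l:focus}
Let $\kappa\ne0$, let $T$ be large, and let $0\le\eps\le1/T$.
\begin{enumerate}
\item[(i)] If $2<p\le\infty$, there is $W\in\cD$ with $\|W\|_\infty\lesssim1$ and $\|S_\eps(t)W\|_p\gtrsim T^{\theta_p}$ for $T-c\sqrt T\le t\le T$. If $\eps=0$, then also $\|W\|_{Y_\alpha}\lesssim T^{\alpha/2}$ for $0\le\alpha\le1$.
\item[(ii)] If $1\le p<2$, there is $U\ne0$ with $\|S_\eps(t)U\|_p\gtrsim T^{\theta_p}\|U\|_p$ for $T/2\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\sqrt T$, and fix a non-zero $\varphi\ge0$ in $C_c^\infty(1,2)$. For $T/2\le s\le T$ set
\[
f_s(y)=K^{-1/2}\sum_k\varphi(k/K)\,e^{ik(y-s)-i\kappa_0s/k},\qquad W_s=\Psi_\eps f_s .
\]
Van der Corput's test \cite[Theorem 2.2]{GK} states that $|\sum_{k\in I}e^{i\phi(k)}|\lesssim|I|\gamma^{1/2}+\gamma^{-1/2}$ if $\phi$ is real and $|\phi''|\asymp\gamma$ on the interval $I$. Here $\gamma=T/K^3=1/K$. After a summation by parts we get $\|f_s\|_\infty\lesssim1$, hence $\|W_s\|_\infty\lesssim1$. Moreover,
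\begin{equation}\label{chirp}
(G(t)f_s)(y+s)=K^{-1/2}\sum_k\varphi(k/K)\,e^{-\sigma t/k^2}e^{iky+i\kappa_0(t-s)/k}.
\end{equation}

(i) If $|y|\le c/K$ and $|t-s|\le cK$ with $c$ small, the real part of \eqref{chirp} is $\gtrsim K^{1/2}$. For these $t$ we have $\|G(t)f_s\|_p\gtrsim K^{1/2-1/p}=T^{\theta_p}$. The error in \eqref{red} is $O(1)$, so $W=W_T$ has the first property. If $\eps=0$, then $\lambda_k-ik=O(1/|k|)$, and Bernstein's inequality with Proposition \ref{p:red}(i) gives $\|\cA_0W\|_\infty\lesssim K$. Thus $\|W\|_{Y_1}\lesssim K$ and $\|W\|_{Y_\alpha}\lesssim K^\alpha$.

(ii) Let $h=\sum_k\varphi(k/K)e^{iky}$ and $U=J(h/w_\eps,0)$. Then $\|U\|_1\lesssim1$ and $\|U\|_p\lesssim K^{1-1/p}$. By \eqref{dual}, \eqref{red} and \eqref{chirp},
\[
\langle S_\eps(t)U,JW_t\rangle=\langle JU,S_\eps(t)W_t\rangle=\pi e^{-\eps\bar gt}K^{-1/2}\sum_k\varphi(k/K)^2e^{-\sigma t/k^2}+O(1).
\]
Hence $\|S_\eps(t)U\|_p\ge\|S_\eps(t)U\|_1\gtrsim K^{1/2}\gtrsim T^{\theta_p}\|U\|_p$.
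\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
The upper bounds are \eqref{upper}. Since $\Re\lambda_k\to0$, the eigenvectors show that $\|S_0(t)\|_{\cL(X_p)}\ge1$. For $\kappa\ne0$, $p\ne2$ and large $t$, the lower bound is Lemma \ref{l:focus} with $T=t$. If $\kappa=0$ and $p<\infty$, the semigroup is bounded on $X_p$ and tends to zero on the dense subspace $\cD$ by Lemma \ref{l:smooth}. It therefore tends to zero strongly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:holder}]
Let $\|U\|_{Y_\alpha}=1$ and $h=t^{-1/2}$. Extend $z$ and $v$ by reflection, mollify them at scale $h$, and replace $\eta_1,\zeta_1$ by the traces of the mollified $v$. This gives $U_h\in\cD$ with $\|U-U_h\|_\infty\lesssim h^\alpha$ and $\|U_h\|_\cD\lesssim h^{\alpha-1}$. By \eqref{upper} and Lemma \ref{l:smooth},
\[
\|S_0(t)U\|_p\lesssim t^{\theta_p}h^\alpha+t^{\theta_p-1/2}h^{\alpha-1}\lesssim t^{\theta_p-\alpha/2}.
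\]
For $p>2$ and large $t$, the lower bound is Lemma \ref{l:focus}(i). For $p=2$, or for bounded $t$, take $U=\Phi_k$ with $k>N$ and $k\asymp\sqrt t$, for which $\|\Phi_k\|_{Y_\alpha}\lesssim k^\alpha$. The last assertion follows from the Banach--Steinhaus theorem.
\end{proof}

\section{Analysis of the time averages - Proof of Theorem \ref{th:mean}}\label{s:mean}

In this section $\kappa\ne0$. We prove the logarithmic lower bound for $G(t)$, then the upper bounds, and then return to \eqref{sys}. The reflection $y\mapsto-y$ changes the sign of $\kappa_0$, so in the first two subsections we assume $\kappa_0>0$.

\subsection{Wave packets along a Besicovitch family of lines}

\begin{lemma}\label{l:kakeya}
Let $2<p<\infty$. For large $T$ there is a trigonometric polynomial $f\in L^\infty_N$ with
\[
\|f\|_\infty\lesssim1\qquad\text{and}\qquad\frac1T\int_0^T\|G(t)f\|_p^p\,dt\gtrsim(\log T)^{(p-2)/2}.
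\]
\end{lemma}

\begin{proof}
Let $n$ be the integer with $2^{4n}\le T<2^{4n+4}$, and let $\delta=2^{-n}$. We use the rescaled time $s=2t/T\in[0,2]$.

\emph{Step 1: the lines.} For $\omega\in\{0,1\}^n$ set
\[
y_\omega(s)=2s+\sum_{j=1}^n\omega_j2^{-j}(s_j-s),\qquad s_j=2-\frac jn .
\]
The slope $v_\omega$ of $y_\omega$ lies in $[1,2]$. The points $y_\omega(0)\in[0,2]$ are $\delta$-separated. Indeed, if $\omega$ and $\omega'$ first differ at the index $m$, then, since $s_j$ decreases,
\[
|y_\omega(0)-y_{\omega'}(0)|\ge s_m\Big(2^{-m}-\sum_{m<j\le n}2^{-j}\Big)\ge\delta .
\]
Now let $3/2\le s\le2$, and choose $1\le m\le n/2+1$ with $|s-s_m|\le1/n$. The terms with $j\ge m$ contribute at most $\sum_{j\ge m}2^{-j}(j-m+1)/n=2^{2-m}/n$ in absolute value. So the points $y_\omega(s)$ lie in $2^{m-1}$ intervals of length $2^{3-m}/n$. For fixed $M$, their $M\delta$-neighborhood $\Sigma_s$ in $\T$ satisfies
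\begin{equation}\label{small}
|\Sigma_s|\le4/n+2^mM\delta\lesssim1/n .
\end{equation}

\emph{Step 2: the packets.} Define $\xi_\omega>0$ by $\kappa_0T/(2\xi_\omega^2)=v_\omega$, so that $\xi_\omega\asymp\delta^{-2}$. With $\varphi$ as in Lemma \ref{l:focus}, let
\[
f_\omega(y)=\delta\sum_k\varphi\big(\delta(k-\xi_\omega)\big)e^{ik(y-y_\omega(0))}.
\]
We have the identity
\[
\frac{\kappa_0t}\xi=\frac{\kappa_0t}{\xi_\omega}-sv_\omega(\xi-\xi_\omega)+\frac{\kappa_0t(\xi-\xi_\omega)^2}{\xi\,\xi_\omega^2}.
\]
For $t\le T$, the last term and $\sigma t/\xi^2$ are bounded in $C^2$ as functions of $\delta(\xi-\xi_\omega)\in[1,2]$. Therefore
\[
G(t)f_\omega(y)=\delta\sum_k\varphi_{t,\omega}\big(\delta(k-\xi_\omega)\big)e^{ik(y-y_\omega(s))},
\]
where $\varphi_{t,\omega}$ is bounded in $C^2$ and $|\varphi_{t,\omega}|\asymp\varphi$. The Poisson and Parseval formulas give
\begin{equation}\label{packet}
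|G(t)f_\omega(y)|\lesssim\big(1+\delta^{-1}\operatorname{dist}_\T(y,y_\omega(s))\big)^{-2},\qquad\|G(t)f_\omega\|_2^2\asymp\delta .
\end{equation}
Hence we can fix $M$ such that $\int_{\Sigma_s}|G(t)f_\omega|^2\gtrsim\delta$.

\emph{Step 3: the sum.} Let $f=\sum_\omega\pm f_\omega$ with independent random signs. By \eqref{packet} at $t=0$ and the separation of the $y_\omega(0)$, we have $\|f\|_\infty\lesssim1$ for all choices of signs. For $3T/4\le t\le T$, H\"older's inequality gives
\[
1=2^n\delta\lesssim\mathbb E\int_{\Sigma_s}|G(t)f|^2\le|\Sigma_s|^{1-2/p}\big(\mathbb E\|G(t)f\|_p^p\big)^{2/p}.
\]
By \eqref{small}, $\mathbb E\|G(t)f\|_p^p\gtrsim n^{(p-2)/2}$. It remains to integrate in $t$ and to choose the signs.
\end{proof}

\subsection{Upper bounds via bilinear estimates}

\begin{proposition}\label{p:mean}
For $2\le p<\infty$ and $T\ge2$, one has $\displaystyle\frac1T\int_0^T\|G(t)f\|_p^p\,dt\lesssim\Lambda_p(T)\|f\|_p^p$.
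\end{proposition}

The proof takes place on the real line and needs two lemmas. Let $D=-i\partial_y$, let $H(t)$ be the multiplier with symbol $e^{it/\xi}$, and let $f_I=\mathbf 1_I(D)f$. We use the Littlewood--Paley and Hardy--Littlewood theorems, and the fact that a symbol of bounded variation is an $L^p$ multiplier for $1<p<\infty$, with norm controlled by its supremum and its variation. We also use Rubio de Francia's inequality \cite{Rubio}: for disjoint intervals $I$ and $2\le p<\infty$,
\begin{equation}\label{rubio}
\Big(\sum_I\|f_I\|_p^p\Big)^{1/p}\le\Big\|\Big(\sum_I|f_I|^2\Big)^{1/2}\Big\|_p\lesssim\|f\|_p .
\end{equation}
Fix a Schwartz function $\psi$ with $|\psi|\ge1$ on $[0,1]$ and $\operatorname{supp}\hat\psi\subset[-1,1]$. Set
\[
\|u\|_*^2=\frac1T\iint_{\R^2}|\psi(t/T)u(t,y)|^2\,dy\,dt,\qquad\Omega_\ell(y)=\ell^{-1}(1+|y|/\ell)^{-2}.
\]

\begin{lemma}\label{l:bil}
Let $T,\ell>0$ and $v_0\in\R$. Let $\chi_1,\chi_2$ be smooth and supported in disjoint compact intervals $I_1,I_2\subset(0,\infty)$. Assume that, for $i=1,2$, $\xi_i\in I_i$ and $0\le j\le2$,
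\[
|\chi_i^{(j)}|\lesssim\ell^j,\qquad T|\xi_i^{-2}-v_0|\lesssim\ell\lesssim T|\xi_1^{-2}-\xi_2^{-2}|,\qquad T\xi_i^{-3}\lesssim\ell^2 .
\]
Then, for $f_1,f_2\in L^2(\R)$, the functions $u_i=H(t)\chi_i(D)f_i$ satisfy
\[
\|u_1u_2\|_*^2\lesssim\int_\R|f_1|^2\,\big(\Omega_\ell*|f_2|^2\big)\,dy .
\]
\end{lemma}

\begin{proof}
The map $(\xi_1,\xi_2)\mapsto(\xi_1+\xi_2,\,1/\xi_1+1/\xi_2)$ is injective on $I_1\times I_2$, with Jacobian $|\xi_1^{-2}-\xi_2^{-2}|\gtrsim\ell/T$. If $g_i$ has spectrum in $I_i$, Plancherel's theorem thus gives
\begin{equation}\label{plan}
\|H(t)g_1\cdot H(t)g_2\|_{L^2(\R^2)}^2\lesssim\frac T\ell\,\|g_1\|_2^2\|g_2\|_2^2 .
\end{equation}
For $j\in\mathbb Z$ let $f_{i,j}=f_i\mathbf 1_{[j\ell,(j+1)\ell)}$, $u_{i,j}=H(t)\chi_i(D)f_{i,j}$ and $x_j=(y-j\ell-v_0t)/\ell$. We have
\[
x_jH(t)=H(t)\Big(\frac{y-j\ell}\ell+\frac tT\,\vartheta(D)\Big),\qquad\vartheta(\xi)=\frac T\ell(\xi^{-2}-v_0),
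\]
with $|\vartheta|\lesssim1$ and $|\vartheta'|\lesssim\ell$ on $I_1\cup I_2$. Applying this twice, and using the bounds on $\chi_i$, we find
\[
(1+x_j^2)u_{i,j}=\sum_{r=0}^2(t/T)^rH(t)g_{i,j,r},
\]
where $g_{i,j,r}$ is independent of $t$, has spectrum in $I_i$, and satisfies $\|g_{i,j,r}\|_2\lesssim\|f_{i,j}\|_2$.

By the Cauchy--Schwarz inequality, $|u_i|^2\lesssim\sum_j(1+x_j^2)|u_{i,j}|^2$. Also $1+|j-j'|^2\lesssim(1+x_j^2)(1+x_{j'}^2)$. The powers of $t/T$ are absorbed by $\psi$, so \eqref{plan} gives
\[
\|u_1u_2\|_*^2\lesssim\sum_{j,j'}\frac{\|(1+x_j^2)u_{1,j}\,(1+x_{j'}^2)u_{2,j'}\|_*^2}{1+|j-j'|^2}\lesssim\frac1\ell\sum_{j,j'}\frac{\|f_{1,j}\|_2^2\|f_{2,j'}\|_2^2}{1+|j-j'|^2}.
\]
The last sum is bounded by a constant times the required integral.
\end{proof}

Set $B_4(R)=\log(2+R)$, and $B_p(R)=R^{(p-4)/2}$ for $p>4$.

\begin{lemma}\label{l:octave}
Let $4\le p<\infty$ and $0<K\le T$. If $f\in L^2(\R)$ has spectrum in $[K,2K]$, then
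\[
\frac1T\int_0^T\|H(t)f\|_p^p\,dt\lesssim B_p(T/K)\|f\|_p^p .
\]
\end{lemma}

\begin{proof}
By scaling we may assume $K=1\le T$. For $p>4$ we use \cite[Proposition 3.1]{RS} in dimension one. It states that if $\phi$ is smooth with $\phi''>0$ on an open set, and $\chi$ is smooth with compact support in that set, then
\[
\|e^{it\phi(D)}\chi(D)f\|_{L^p([-T,T]\times\R)}\lesssim T^{1/2-1/p}\|f\|_p\qquad\text{for }T\ge1 .
\]
With $\phi(\xi)=1/\xi$ and $\chi=1$ on $[1,2]$, this is the claim.

Let $p=4$, $u=H(t)f$ and $u_I=H(t)f_I$. Fix a dyadic number $h_0\le1$ with $h_0\asymp T^{-1/2}$. The Whitney decomposition of $[1,2)^2$ gives $u^2=\sum u_Iu_{I'}$. The sum runs over pairs of dyadic subintervals of $[1,2)$ of a common length $h\ge h_0$, of two kinds: non-adjacent intervals with adjacent parents, and equal or adjacent intervals of length $h_0$.

Let $(\tau,\zeta)$ belong to the space-time spectrum of $\psi(t/T)u_Iu_{I'}$. Then $\zeta=\xi+\xi'$ with $\xi\in\bar I$, $\xi'\in\bar I'$, and
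\[
\tau-\frac4\zeta=\frac{(\xi-\xi')^2}{\xi\xi'\zeta}+O(1/T),\qquad\text{so that}\qquad\Big|\tau-\frac4\zeta\Big|+\frac1T\asymp h^2 .
\]
Thus $(\tau,\zeta)$ determines $h$, and then the pair $(I,I')$, up to a bounded number of choices. By Plancherel's theorem, $\|u^2\|_*^2\lesssim\sum\|u_Iu_{I'}\|_*^2$.

Let $\chi_I$ be a standard cut-off equal to $1$ on $I$ and supported in the $h/4$-neighborhood of $I$. For a pair of the first kind, Lemma \ref{l:bil} applies to $\chi_I,\chi_{I'}$, with $\ell=Th\gtrsim\sqrt T\gtrsim1/h$ and $v_0=(\inf I)^{-2}$. It gives
\[
\|u_Iu_{I'}\|_*^2\lesssim\|f_I\|_4^2\|f_{I'}\|_4^2 .
\]
The same bound holds for a pair of the second kind. Indeed, after removing the linear part of the phase on $I$, which is a translation, \eqref{CB} gives $\|u_I(t)\|_4\lesssim(1+|t|/T)^{1/2}\|f_I\|_4$.

Each $I$ occurs in a bounded number of pairs. By \eqref{rubio}, each value of $h$ contributes $\lesssim\|f\|_4^4$, and there are $\lesssim\log(2+T)$ such values.
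\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mean}]
The case $p=2$ is clear, and the case $2<p<4$ follows from $p=2$ and $p=4$ by the Riesz--Thorin theorem. Let $p\ge4$.

\emph{Step 1: reductions.} It suffices to prove the estimate for $m_t(D)$ on $\R$. Indeed, $m_t(D)$ is the convolution with a finite measure by Lemma \ref{l:measure}. For a bounded periodic $f$, one applies the estimate to $f\mathbf 1_{[-R,R]}$, divides by $R$, and lets $R\to\infty$ using Fatou's lemma.

By scaling time we may take $\kappa_0=1$. Since $m_t(D)$ commutes with complex conjugation, and by density, we may assume that $f\in L^2\cap L^p$ has spectrum in $(0,\infty)$. We shall prove
\begin{equation}\label{goal}
\frac1T\int_{T/2}^T\|m_t(D)f\|_p^p\,dt\lesssim B_p(\sqrt T)\|f\|_p^p\qquad\text{for }T\ge1 .
\end{equation}
Since $B_p(\sqrt T)\asymp\Lambda_p(T)$ for $T\ge2$, the proposition follows by a dyadic summation in time. The times $t\le1$ are covered by Lemma \ref{l:measure}.

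\emph{Step 2: high and low frequencies.} For $K\in2^{\mathbb Z}$ let $f_K=f_{[K,2K)}$ and $u_K=H(t)f_K$. Let $T/2\le t\le T$. The symbol $m_t$ has uniformly bounded variation on $[T,\infty)$, so the part $\sum_{K>T}f_K$ satisfies \eqref{goal}. On $[K,2K)$, the factor $e^{-\sigma t/\xi^2}$ has supremum and variation $\lesssim e^{-cT/K^2}$. By Lemma \ref{l:octave} and the triangle inequality, the part $\sum_{K<\sqrt T}f_K$ also satisfies \eqref{goal}, because
\[
\sum_{K<\sqrt T}e^{-cT/K^2}B_p(T/K)^{1/p}\lesssim B_p(\sqrt T)^{1/p}.
\]

\emph{Step 3: the range $\sqrt T\le K\le T$.} The factor $e^{-\sigma t/\xi^2}$ has bounded variation, so it suffices to estimate $u=\sum u_K$, summed over this range. For $p>4$, the bounds of Lemma \ref{l:octave} form a geometric series and give \eqref{goal}. For $p=4$, the Littlewood--Paley theorem gives
\[
\frac1T\int_0^T\|u(t)\|_4^4\,dt\lesssim\sum_{K\le K'}\frac1T\int_0^T\|u_Ku_{K'}\|_2^2\,dt .
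\]
By H\"older's inequality, Lemma \ref{l:octave} and \eqref{rubio}, the terms with $K'\le2K$ contribute at most a constant times $B_4(\sqrt T)\sum_K\|f_K\|_4^4\lesssim B_4(\sqrt T)\|f\|_4^4$.

For $K'\ge4K$ we apply Lemma \ref{l:bil} with $I_1=[3K/4,9K/4]$, $I_2=[3K'/4,9K'/4]$, $v_0=0$ and $\ell=T/K^2\ge1/K$. Note that $\ell$ does not depend on $K'$. Let $Q=\sum_K|f_K|^2$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. These terms contribute at most a constant times
\[
\sum_K\int|f_K|^2\,\big(\Omega_{T/K^2}*Q\big)\lesssim\int Q\,\mathcal MQ\lesssim\|Q\|_2^2\lesssim\|f\|_4^4 .
\]
This proves \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{th:mean}}

We keep $\eps$ in the estimates, for use in the next section. Let $1\le p<\infty$ and $T\ge2$. First,
\begin{equation}\label{meanup}
\frac1T\int_0^Te^{p\nu\eps t}\|S_\eps(t)U\|_p^p\,dt\lesssim\Lambda_p(T)\|U\|_p^p\qquad\text{for }0\le\eps\le1 .
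\end{equation}
This follows from \eqref{upper} if $p\le2$, and from Propositions \ref{p:red} and \ref{p:mean} if $p\ge2$. Second,
\begin{equation}\label{meanlow}
\sup_{\|U\|_p=1}\frac1T\int_0^T\|S_\eps(t)U\|_p^p\,dt\gtrsim\Lambda_p(T)\qquad\text{for }0\le\eps\le1/T .
\end{equation}
If $p=2$, or if $T$ stays bounded, it suffices to test on $\Phi_k$, since $\Re\lambda_k\to-\eps\bar g$. For large $T$ there are three cases.
\begin{itemize}
\item For $p<2$, use Lemma \ref{l:focus}(ii).
\item For $2<p\le4$, take $U=\Psi_\eps f$ with $f$ from Lemma \ref{l:kakeya}, and use \eqref{red}.
\item For $p>4$, Lemma \ref{l:focus}(i) gives the lower bound $T^{-1/2}T^{p\theta_p}=T^{(p-4)/4}$.
\end{itemize}
In the last two cases the data lie in $\cD$ and are bounded in $X_\infty$, so they are bounded in $Y_0$.

With $\eps=0$, \eqref{meanup} and \eqref{meanlow} give the two-sided estimate of the theorem. The assertions on residual sets follow from the Banach--Steinhaus theorem, applied to the maps $U\mapsto T^{-1/p}\mathbf 1_{(0,T)}S_0(\cdot)U$ with values in $L^p(\R_+;X_p)$. The decay of $E_2$ is \eqref{strong}. \qed

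\section{Weak in-domain damping - Proof of Theorem \ref{th:weak}}\label{s:weak}

Estimate \eqref{upper} was proved in Lemma \ref{l:measure}. Let $\kappa\ne0$ and $0<\eps\le1/2$. Maximizing \eqref{upper} in $t$ gives $\sup_t\|S_\eps(t)\|_{\cL(X_p)}\lesssim\eps^{-\theta_p}$. The reverse inequality is Lemma \ref{l:focus} with $T=1/\eps$ if $p\ne2$ and $\eps$ is small. In the remaining cases it follows from $S_\eps(0)=I$.

For the integral, the lower bound is \eqref{meanlow} with $T=1/\eps$. For the upper bound, split $\R_+$ into the intervals $[(j-1)/\eps,j/\eps]$ and apply \eqref{meanup} with $T=j/\eps$:
\[
\int_0^\infty E_p(t)\,dt\lesssim\sum_{j\ge1}e^{-p\nu(j-1)}\,\frac j\eps\,\Lambda_p(j/\eps)\,E_p(0)\lesssim\frac{\Lambda_p(1/\eps)}\eps\,E_p(0).
\]
This proves the theorem. \qed

\end{document}
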